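\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumerate}

\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\cum}{\mathrm{cum}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Cluster sizes and sharp limits to inference for the time-lagged marginal expected shortfall under geometric mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The time-lagged marginal expected shortfall (TMES) of Liu, Liu and Zhao is the mean of $X_t$ given that $Y_{t-h}$ is extreme. We determine how well its pre-asymptotic version can be estimated from $n$ observations of a geometrically mixing series. The threshold is deterministic, and the expected number $k=n/m$ of exceedances outgrows every power of $\log n$. For a given regularly varying $(Y_t)$, and a conditional $p$-th moment of $X_t$ at most one with $p>2$, the minimax mean squared error is asymptotic to $\|N\|_{p/(p-2)}/k$, where $N$ is the size of the cluster around an exceedance. The empirical TMES attains this bound. For $m=\lfloor n^\beta\rfloor$, the rate $\sqrt k$ is attainable for every $(X_t)$ with bounded conditional $p$-th moments if and only if this norm stays bounded. For sub-Gaussian $X_t$ the criterion is an $L\log L$ bound. The usual anti-clustering condition is not enough: the central limit theorem stated under it fails for an example with iid normal $X_t$. Finally, the stationary bootstrap is consistent for all such series with anti-clustering and a non-degenerate variance if and only if its mean block length is $o(n)$ and at least of order $(\log m)^{1+2/p}$.
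\end{abstract}

\section{Introduction}

Measures of systemic risk ask what happens to one institution when the whole market is in distress. Let $X_t$ describe the institution and let $Y_t$ be the loss of the market at time $t$. Liu, Liu and Zhao \cite{LLZ} call
\begin{align*}
\delta(h)=\lim_{u\to\infty}\E[X_t\mid Y_{t-h}>u]
\end{align*}
the {\em time-lagged marginal expected shortfall} (TMES). Only $Y_t$ has to be heavy-tailed. The variable $X_t$ is not rescaled with the threshold and may, for instance, be Gaussian. Let $a_m$ be the $(1-1/m)$-quantile of $Y_0$ and $k_n=n/m_n$. The {\em empirical TMES}
\begin{align}\label{eq:est}
\widehat\delta(h)=\frac1{k_n}\sum_{t=1}^n X_t\1(Y_{t-h}>a_{m_n})
\end{align}
is unbiased for $\delta_{m_n}(h)$, where $\delta_m(h)=\E[X_h\mid Y_0>a_m]$ is the {\em pre-asymptotic TMES}. The main results of \cite{LLZ} state that $\sqrt{k_n}(\widehat\delta(h)-\delta_{m_n}(h))$ has a normal limit, and that the stationary bootstrap \cite{PR} with mean block length $1/\theta_n$ reproduces this limit when $\theta_n\to0$ and $n\theta_n^2\to\infty$. We ask how far the estimator, the rate and the range of block lengths can be improved.

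Short-range dependence is controlled in \cite{LLZ} by the anti-clustering condition that Davis and Mikosch \cite{DM} used for the extremogram. This condition involves $(Y_t)$ alone, and it is designed for bounded summands. For unbounded tail array sums, the known central limit theorems impose further conditions on the summands themselves; see \cite{RLH,DR,KSW}. Kulik et al.\ \cite{KSW} verify such conditions for Markov chains with a suitable drift function. They also give a counterexample, which is not geometrically ergodic and violates anti-clustering. Chen and Kulik \cite{CK} introduce a weighted anti-clustering condition for functionals such as the cluster length. For the marginal expected shortfall of a heavy-tailed $X_t$, see \cite{CEHZ,DPS,PRS}. Lower bounds for the expected shortfall of iid data are given in \cite{BE}. For ordinary partial sums, the sharp balance between moments and mixing rates is due to Doukhan et al.\ \cite{DMR}; there, geometric mixing and any moment above two are enough. To our knowledge, neither a necessary condition nor a minimax bound in terms of the clusters of $(Y_t)$ has been given for the TMES.

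We prove three groups of results. They concern geometrically mixing series with a real non-negative $Y_t$, the target $\delta_{m_n}(h)$, and sequences $k_n$ that outgrow every power of $\log n$.

First, we construct a series which meets all hypotheses of \cite{LLZ}, in which $(X_t)$ is iid standard normal, and for which $\sqrt{k_n}|\widehat\delta(h)-\delta_{m_n}(h)|\to\infty$ in probability. The limit theorems of \cite{LLZ} therefore need an additional assumption.

Second, we find what is needed for the rate $\sqrt{k_n}$. Let $N$ be the number of exceedances near a given exceedance. For every given law of $(Y_t)$ and a conditional $p$-th moment of $X_h$ at most one, $p>2$, the minimax risk is asymptotic to $\|N\|_{p/(p-2)}/k_n$. The estimator \eqref{eq:est} attains it, so its worst-case risk cannot be improved even by a constant factor. For $m_n=\lfloor n^\beta\rfloor$, some estimator has the rate $\sqrt{k_n}$ for each fixed $(X_t)$ with bounded conditional $p$-th moments if and only if this norm is bounded. For sub-Gaussian $X_h$, the criterion is that $N\log N$ has bounded mean.

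Third, we determine the valid block lengths over the class of series with anti-clustering and a non-degenerate variance. The stationary bootstrap is consistent throughout this class if and only if $1/\theta_n$ is $o(n)$ and at least of order $(\log m_n)^{1+2/p}$. In the sub-Gaussian case this order is $\log m_n\log\log m_n$. Among block lengths $o(n)$, its intervals never undercover asymptotically if and only if $\theta_n\log m_n\to0$. The condition $n\theta_n\to\infty$ may be compared with $n\theta_n^2\to\infty$ in \cite{LLZ} and with $n\theta_n^2/m_n\to\infty$ for the extremogram in \cite{DMC}, both of which allow slower mixing.

Section~\ref{sec:cluster} introduces the conditions, the cluster norm and a family of examples. Section~\ref{sec:lower} contains the counterexample and the lower bounds. Section~\ref{sec:boot} treats the bootstrap. The longer proofs are in the Appendix.

\section{TMES and the size of extremal clusters}\label{sec:cluster}

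The lag $h\ge0$ is fixed throughout. A strictly stationary series is called {\em geometrically mixing} if its strong mixing coefficients satisfy $\alpha(s)\le C_0e^{-c_0s}$ for some $C_0,c_0>0$. The letters $C$ and $c$ denote positive constants that may change from line to line.

\subsection{Conditions}

\noindent{\bf Condition (Y).} The series $(Y_t)_{t\in\mathbb Z}$ is non-negative, strictly stationary, regularly varying and geometrically mixing. Its marginal distribution function is continuous on $(0,\infty)$.
\medskip

For large real $m$, let $a_m$ be the smallest solution of $\p(Y_0>a_m)=1/m$. Put $I_t=\1(Y_t>a_m)$, and write $\p_m$ and $\E_m$ for probability and expectation given $I_0=1$.

We measure the tails of $X_t$ by a function $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(0)=0$ and $\Psi(1)=1$. We assume that $\Psi(\sqrt{\cdot}\,)$ is convex and that $\Psi(x)/x^p$ is non-decreasing for some $p>2$. Thus
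\begin{align}\label{eq:psi}
x^p\le1+\Psi(x)\,,\qquad \Psi(\lambda x)\le\lambda^p\Psi(x)\quad(0\le\lambda\le1)\,.
\end{align}
We write $q=p/(p-2)$. The main cases are $\Psi_p(x)=x^p$ and the sub-Gaussian case $\Psi_{\exp}(x)=x^4e^{x^2-1}$.

As in \cite{LLZ}, the pair $(X_t,Y_t)$ is {\em partially regularly varying} if for every $d$ there is a measure $\mu^{(d)}$ such that
\[
\E\big[f\big((X_t,Y_t/u)_{1\le t\le d}\big)\big]/\p(Y_0>u)\to\int f\,d\mu^{(d)}<\infty\,,\qquad u\to\infty\,,
\]
for all bounded continuous $f$ that vanish when $\max_t|y_t|$ is below some positive number.
\medskip

\noindent{\bf Condition (X).} The pair $(X_t,Y_t)_{t\in\mathbb Z}$ is strictly stationary, partially regularly varying and geometrically mixing, $(Y_t)$ satisfies {\bf (Y)}, and
\[
\sup_{u>0}\E[\Psi(c|X_h|)\mid Y_0>u]<\infty\quad\text{for some }c>0\,.
\]
We call such a pair {\em admissible} for $\Psi$. By \eqref{eq:psi}, we may rescale $X_t$ so that $\E_m[\Psi(|X_h|)]\le1$ for all $m$. We do not assume that $X_t$ is centered.
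\medskip

\noindent{\bf Condition (T).} The integers $m_n$ tend to infinity, and $k_n=n/m_n$ satisfies $k_n/(\log n)^b\to\infty$ for every $b>0$.
\medskip

Let $R=\lceil(\log m)^2\rceil$. The anti-clustering condition takes the following form. It is assumed only where stated.
\medskip

\noindent{\bf Condition (AC).} $\displaystyle\lim_{l\to\infty}\limsup_{m\to\infty}\sum_{l<s\le R}\p_m(I_s=1)=0$.
\medskip

The limiting variance in \cite{LLZ} is $\sigma_h^2=\tau_h(0)+2\sum_{s\ge1}\rho(s)\tau_h(s)$, where
\[
\rho(s)=\lim_{m\to\infty}\p_m(I_s=1)\,,\qquad \tau_h(s)=\lim_{m\to\infty}\E[X_hX_{h+s}\mid I_0=I_s=1]\,.
\]
We work with pre-asymptotic quantities instead. With $W_t=X_tI_{t-h}$ and $0\le\theta<1$, put
\[
\gamma_m(s)=m\,\cov(W_0,W_s)\,,\qquad v_m(\theta)=\sum_{s\in\mathbb Z}(1-\theta)^{|s|}\gamma_m(s)\,,\qquad v_m=v_m(0)\,.
\]

\subsection{The cluster norm}

Let $N=\sum_{|s|\le R}I_s$. The {\em cluster norm} of $(Y_t)$ at level $m$ is
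\begin{align}\label{eq:kappa}
\kappa(m)=\sup\big\{\E_m[NF^2]:\ F\ge0\,,\ \E_m[\Psi(F)]\le1\big\}\,,
\end{align}
where $F$ ranges over random variables. This is an Orlicz norm of $N$. By Jensen's inequality we may replace $F^2$ by $\E_m[F^2\mid N]$, so $\kappa(m)$ depends only on the law of $N$ under $\p_m$. Taking $F=1$, and using $F^2\le1+\Psi(F)$, we get $1\le\E_m[N]\le\kappa(m)\le2(2R+1)$.

\begin{lemma}\label{lem:cov}
Let $(Y_t)$ satisfy {\bf (Y)}. Consider strictly stationary pairs $(X_t,Y_t)$ with $\alpha(s)\le C_0e^{-c_0s}$ and $\E_m[\Psi(|X_h|)]\le1$. Put $r=\lceil3c_0^{-1}\log m\rceil$ and $N'=\sum_{|s|\le r}I_s$. The following statements hold as $m\to\infty$, uniformly over these pairs.
\begin{enumerate}[(a)]
\item $\sum_{|s|>r}|s|\,|\gamma_m(s)|\to0$.
\item For every symmetric set $S\subset\mathbb Z$,
\[
\sum_{s\in S}|\gamma_m(s)|\le\E_m\Big[X_h^2\sum_{s\in S,\,|s|\le R}I_s\Big]+o(1)\le\kappa(m)+o(1)\,.
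\]
\item For large $m$ and $|s|>r$ we have $\p(I_0=I_s=1)\le2m^{-2}$. Replacing $N$ by $N'$ changes \eqref{eq:kappa} by $o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:psi}, $\E[|W_0|^p]\le2/m$. Davydov's inequality $|\cov(U,V)|\le8\alpha^{1-2/p}\|U\|_p\|V\|_p$ (see \cite[Appendix III]{HH}) gives, for $|s|>r$,
\[
|\gamma_m(s)|\le16\big(m\alpha(|s|-h)\big)^{1/q}\le C\big(m^{-1}e^{-c_0|s|/3}\big)^{1/q}\,.
\]
This proves (a). For $|s|\le r\le R$, the inequality $2|X_hX_{h+s}|\le X_h^2+X_{h+s}^2$ and stationarity give
\[
|\gamma_m(s)|\le\tfrac12\E_m[X_h^2(I_s+I_{-s})]+4/m\,.
\]
Summing over $s$ proves (b). The first claim in (c) holds because $\alpha(r)\le C_0m^{-3}$. It gives $\p_m(N\ne N')\le4R/m$. By H\"older's inequality, $\E_m[(N-N')F^2]\le4R(4R/m)^{1/q}\to0$ for every $F$ in \eqref{eq:kappa}.
\end{proof}

\begin{proposition}\label{prop:cases}
For $\Psi_p$ we have $\kappa(m)=(\E_m[N^q])^{1/q}$. For $\Psi_{\exp}$ we have
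\[
\kappa(m)-2\le\E_m[N\log N]\le2\kappa(m)^2\,.
\]
\end{proposition}

\begin{proof}
The first claim is the duality between $L^{p/2}$ and $L^q$. For the second, Young's inequality gives
\[
NF^2\le N\log N+e^{F^2-1}\le N\log N+1+\Psi_{\exp}(F)\,.
\]
Conversely, take $F^2=\log N/(2\kappa(m))$. Since $(\log N)^2\le e\sqrt N$ and $\kappa(m)\ge1$, we have $\Psi_{\exp}(F)\le N/(2\kappa(m))^2$. Hence $F$ is allowed in \eqref{eq:kappa}, which gives the upper bound.
\end{proof}

\subsection{Examples: series built from cycles}\label{sec:cycles}

Renewal constructions with rare long excursions are a classical source of counterexamples for mixing sequences; see \cite{Dav,DMR}. In ours, the length of an excursion grows logarithmically with its height.

For $j\ge1$, choose numbers $\nu_j$ with $\nu_1\ge2$ and $\nu_{j+1}\ge2\nu_j$, integers $1\le\ell_j\le\log_2\nu_j$, and weights $\varepsilon_j\in[0,1/2]$, not all zero. Put $\pi_j=\varepsilon_j/\nu_j$ and $\pi_0=1-\sum_{j\ge1}\pi_j\in[1/2,1)$. A {\em cycle} has a type, a length and a level $V$. At its $i$-th position it has a mark $\zeta_i\in\mathbb R$ and a switch $\chi_i\in\{0,1\}$.
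\begin{itemize}
\item A cycle of type $0$ has length $l$ with probability $2^{-l}$, $l\ge1$, and $\p(V>u)=1/u$ for $u\ge1$. Its switches equal $1$. Its marks are iid copies of a symmetric variable $\zeta$ with variance $1$. Length, level and marks are independent.
\item A cycle of type $j\ge1$ has length $\ell_j$ and a level $V_j$ that is uniform on $(\nu_j,2\nu_j)$. Its marks and switches form a vector $(\zeta_{ji},\chi_{ji})_{i\le\ell_j}$ which is independent of the level and has the same law as $(-\zeta_{ji},\chi_{ji})_{i\le\ell_j}$.
\end{itemize}
Concatenate iid cycles, taking type $j\ge0$ with probability proportional to $\pi_j/\ell_j$, where $\ell_0=2$. Pass to the stationary version. Then time $0$ lies in a cycle of type $j$ with probability $\pi_j$, at a uniformly distributed position. If $t$ is the $i$-th time of its cycle, set
\[
(X_{t+h},Y_t)=(\zeta_i,V\chi_i)\,.
\]

\begin{lemma}\label{lem:cycles}
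Suppose that, for some $c>0$,
\begin{align}\label{eq:cyc}
\varepsilon_j\to0\,,\qquad \frac{\varepsilon_j}{\ell_j}\E\Big[\Big(\sum_i\chi_{ji}\Big)^2\Big]\to0\,,\qquad \E[\Psi(c|\zeta|)]+\sup_{i,j}\varepsilon_j\E[\Psi(c|\zeta_{ji}|)]<\infty\,.
\end{align}
Then the pair is admissible and satisfies {\bf (AC)}. Moreover $a_m\sim\pi_0m$, $\rho(s)=2^{-s}$ and $\tau_h(s)=\1(s=0)$ for $s\ge0$. Finally, $\gamma_m(0)\to1$ and, uniformly in $\theta$,
\begin{align}\label{eq:vcyc}
v_m(\theta)=1+o(1)+\sum_{j\ge1}\frac{m\pi_j\p(V_j>a_m)}{\ell_j}\sum_{i,i'\le\ell_j}(1-\theta)^{|i-i'|}\E[\zeta_{ji}\chi_{ji}\zeta_{ji'}\chi_{ji'}]\,.
\end{align}
\end{lemma}

The kernel $(1-\theta)^{|i-i'|}$ is positive semi-definite. So each term of the sum over $j$ is non-negative, and $v_m(\theta)\ge1+o(1)$.

Our first use of this family shows how large the cluster norm can be under anti-clustering. Let
\[
D_m=\big(\Psi^{-1}(\log m)\big)^2\,.
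\]
Thus $D_m=(\log m)^{2/p}$ for $\Psi_p$, and $D_m\sim\log\log m$ for $\Psi_{\exp}$. In general, $D_m\to\infty$ and $D_m\le\log m$ for large $m$.

\begin{proposition}\label{prop:order}
Under {\bf (Y)} and {\bf (AC)} we have $\kappa(m)=o(D_m)$. Conversely, for every positive function $g(m)=o(D_m)$ there is a series satisfying {\bf (Y)} and {\bf (AC)}, with $\rho(s)=2^{-s}$, for which $\kappa(m)/g(m)\to\infty$.
\end{proposition}

\begin{proof}
If $N>2(2l+1)$, then $N\le2\sum_{l<|s|\le R}I_s$. Hence {\bf (AC)} gives
\[
\lim_{l\to\infty}\limsup_{m\to\infty}\E_m[N\1(N>l)]=0\,.
\]
Let $A\ge1$. If $F^2>A^2D_m$, then $\Psi(F)\ge A^{p-2}F^2D_m^{-1}\log m$ by \eqref{eq:psi}. We use Lemma~\ref{lem:cov}(c), note that $N'\le C\log m$, and split according to whether $N>l$ and whether $F^2>A^2D_m$. This gives
\[
\kappa(m)\le2l+A^2D_m\E_m[N\1(N>l)]+CA^{2-p}D_m+o(1)\,.
\]
Divide by $D_m$, and let $m$, $l$ and $A$ tend to infinity in this order.

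For the converse take $\nu_j=2^j$, $\ell_j=j$, $\chi_{ji}=1$ and $\varepsilon_j=c_j/j$, where $0<c_j\le1/2$ and $c_j\to0$. Let all marks be independent fair signs. Then \eqref{eq:cyc} holds. For large $m$ and $j=\lceil\log_2m\rceil$ we have $a_m\le m\le\nu_j<2m$. So, under $\p_m$, time $0$ lies in a cycle of type $j$ with probability between $\varepsilon_j/2$ and $\varepsilon_j$. On this event $N\ge j$. Let $F^2$ equal $D_m$ on this event and $0$ elsewhere. Then $\E_m[\Psi(F)]\le1$, and hence $\kappa(m)\ge c_jD_m/2$. It remains to let $c_j$ tend to zero slowly enough.
\end{proof}

\section{Empirical TMES and lower bounds for all estimators}\label{sec:lower}

An estimator is a measurable function of the sample $(X_t,Y_t)_{1-h\le t\le n}$. It may depend on the law of $(Y_t)$, and in particular on $a_{m_n}$.

\subsection{A counterexample with Gaussian white noise}

The empirical TMES is asymptotically normal when it is divided by its own standard deviation.

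\begin{proposition}\label{prop:clt}
Under {\bf (X)} and {\bf (T)} we have $k_n\var(\widehat\delta(h))=v_{m_n}+o(1)$. If $\liminf_nv_{m_n}>0$, then
\[
\sqrt{k_n/v_{m_n}}\,\big(\widehat\delta(h)-\delta_{m_n}(h)\big)\overset d\to N(0,1)\,.
\]
\end{proposition}

However, $v_m$ need not converge to $\sigma_h^2$.

\begin{theorem}\label{thm:example}
There is a pair $(X_t,Y_t)$, admissible for $\Psi_{\exp}$ and for every $\Psi_p$, with the following properties.
\begin{enumerate}
\item The sequence $(X_t)$ is iid standard normal.
\item Condition {\bf (AC)} holds, $\rho(s)=2^{-s}$ and $\tau_h(s)=\1(s=0)$. In particular $\sigma_h^2=1$.
\item Under {\bf (T)}, $k_n\var(\widehat\delta(h))\to\infty$ and $\sqrt{k_n}\,|\widehat\delta(h)-\E[\widehat\delta(h)]|\to\infty$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Take $\nu_j=2^j$ and $\ell_j=j$. Let $\varepsilon_j=(\log j)^{-1/2}$ for $j\ge55$, and $\varepsilon_j=0$ otherwise. Let the marks of all cycles be iid standard normal. Then $(X_t)$ is iid and independent of the types, lengths and levels. Give each cycle of type $j\ge55$ an independent fair sign $\varsigma$, and put
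\[
\chi_{ji}=\1(\varsigma\zeta_{ji}>b_j)\,,\qquad\text{where }1-\Phi(b_j)=j^{-1/2}\,.
\]
Since $\E[(\sum_i\chi_{ji})^2]\le2j$, condition \eqref{eq:cyc} holds with $c=1/2$. Lemma~\ref{lem:cycles} gives admissibility and part 2.

For $i\ne i'$ we have
\begin{align}\label{eq:offdiag}
\E[\zeta_{ji}\chi_{ji}\zeta_{ji'}\chi_{ji'}]=\varphi(b_j)^2\ge b_j^2/j\,,\qquad b_j^2\sim\log j\,.
\end{align}
Keep only the term $j=\lceil\log_2m\rceil$ in \eqref{eq:vcyc}. For large $m$ this gives
\[
v_m\ge\frac{\varepsilon_j}2\cdot\frac{j-1}j\,b_j^2\sim\frac12\sqrt{\log\log m}\,.
\]
Part 3 now follows from Proposition~\ref{prop:clt}.
\end{proof}

\begin{remark}\label{rem:LLZ}
Take $A=(1,\infty)$, $m_n=\lfloor n^\beta\rfloor$ with $0<\beta<1/4$, and $r_n=\lfloor b\log n\rfloor$ with $b$ large. The pair above then satisfies conditions {\bf (E)} and {\bf (M)} of \cite{LLZ}. Indeed, $X_t$ is centered and has all moments, conditionally and unconditionally. The mixing requirements follow from the geometric rate, and the anti-clustering requirement at the thresholds $\varepsilon a_{m_n}$ follows from {\bf (AC)}. Also $\sum_s(|\tau_h(s)|+\rho(s))<\infty$. So the variance limit in Proposition 3.1 of \cite{LLZ} and Theorem 3.2 of \cite{LLZ} fail as stated. The gap is in the bound for the term $Q_{22}$ in the proof of that proposition. There, conditional product moments are replaced by their limits $\tau_h(l)$ for all $l\le r_n$ at once, although the convergence need not be uniform in $l$.
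\end{remark}

\subsection{The exact minimax risk}

Fix the law of a series $(Y_t)$ that satisfies {\bf (Y)}. Let $\mathcal P_n(C_0,c_0)$ be the set of laws of admissible pairs whose second component has this law and for which
\[
\E_{m_n}[\Psi(|X_h|)]\le1\,,\qquad\alpha(s)\le C_0e^{-c_0s}\quad(s\ge0)\,.
\]

\begin{theorem}\label{thm:minimax}
Assume {\bf (Y)} and {\bf (T)}. There are $C_*,c_*>0$, depending only on $h$ and on the mixing constants of $(Y_t)$, such that for all $C_0\ge C_*$ and $0<c_0\le c_*$,
\[
\inf_{T_n}\sup_{\mathcal P_n(C_0,c_0)}\E\big[(T_n-\delta_{m_n}(h))^2\big]\sim\sup_{\mathcal P_n(C_0,c_0)}\E\big[(\widehat\delta(h)-\delta_{m_n}(h))^2\big]\sim\frac{\kappa(m_n)}{k_n}\,.
\]
The infimum is taken over all estimators.
\end{theorem}

Together with Proposition~\ref{prop:order}, this shows what anti-clustering guarantees. The minimax risk is $o(D_{m_n}/k_n)$, and the factor $o(D_{m_n})$ cannot be replaced by $g(m_n)$ for any fixed function $g(m)=o(D_m)$.

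The least favorable laws in Theorem~\ref{thm:minimax} change with $n$. The next result concerns series that do not.

\begin{theorem}\label{thm:iff}
Fix the law of a series $(Y_t)$ satisfying {\bf (Y)}, and let $m_n=\lfloor n^\beta\rfloor$ with $0<\beta<1$. The following statements are equivalent.
\begin{enumerate}
\item $\limsup_{n\to\infty}\kappa(m_n)<\infty$.
\item The sequence $\sqrt{k_n}(\widehat\delta(h)-\delta_{m_n}(h))$ is tight for every admissible pair with this law of $(Y_t)$.
\item There are estimators $T_n$ such that $\sqrt{k_n}(T_n-\delta_{m_n}(h))$ is tight for every admissible pair with this law of $(Y_t)$.
\end{enumerate}
\end{theorem}

\begin{remark}
By Proposition~\ref{prop:cases}, the first statement says that $\E_{m_n}[N^{p/(p-2)}]$ is bounded in the case of $\Psi_p$, and that $\E_{m_n}[N\log N]$ is bounded in the case of $\Psi_{\exp}$. The conditional moment assumption of \cite{LLZ} allows any $p>4$. To cover all these $p$, it is necessary and sufficient that all moments of $N$ of order less than $2$ be bounded. Condition {\bf (AC)} controls only the first moment.
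\end{remark}

\section{Bootstrapping TMES: the exact range of block lengths}\label{sec:boot}

Place $W_1,\dots,W_n$ on a circle, with $m=m_n$. The stationary bootstrap concatenates arcs of this circle. Their starting points are independent and uniform, and their lengths are independent and geometric with mean $1/\theta_n$, where $\theta_n\in(0,1)$. Let $W_1^\star,\dots,W_n^\star$ be the first $n$ values obtained, and put $\widehat\delta^\star(h)=k_n^{-1}\sum_{t=1}^nW_t^\star$. The difference $\widehat\delta^\star(h)-\widehat\delta(h)$ is the centered bootstrap statistic of \cite{LLZ}. We write $\p^\star$ for probability given the data.

\begin{proposition}\label{prop:boot}
Assume {\bf (X)}, {\bf (T)}, $n\theta_n\to\infty$ and $\liminf_nv_{m_n}(\theta_n)>0$. Then
\[
\sup_x\Big|\p^\star\Big(\sqrt{k_n/v_{m_n}(\theta_n)}\,\big(\widehat\delta^\star(h)-\widehat\delta(h)\big)\le x\Big)-\Phi(x)\Big|\overset\p\to0\,.
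\]
\end{proposition}

We call the bootstrap {\em consistent} if
\[
\sup_x\big|\p^\star\big(\widehat\delta^\star(h)-\widehat\delta(h)\le x\big)-\p\big(\widehat\delta(h)-\delta_{m_n}(h)\le x\big)\big|\overset\p\to0\,.
\]
Fix $z>0$ and the nominal level $2\Phi(z)-1$. The bootstrap interval has center $\widehat\delta(h)$, and its radius is the $\p^\star$-quantile of $|\widehat\delta^\star(h)-\widehat\delta(h)|$ at this level. Let $\Pi_n$ be the probability that it contains $\delta_{m_n}(h)$. When Propositions~\ref{prop:clt} and \ref{prop:boot} both apply,
\begin{align}\label{eq:coverage}
\Pi_n=2\Phi\Big(z\sqrt{v_{m_n}(\theta_n)/v_{m_n}}\Big)-1+o(1)\,,
\end{align}
and consistency is equivalent to $v_{m_n}(\theta_n)/v_{m_n}\to1$.

Let $\mathcal C$ be the class of pairs that are admissible for $\Psi$, satisfy {\bf (AC)}, and have $\liminf_{m\to\infty}v_m>0$.

\begin{theorem}\label{thm:boot}
Assume {\bf (T)}.
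\begin{enumerate}
\item The bootstrap is consistent for every pair in $\mathcal C$ if and only if
\[
n\theta_n\to\infty\qquad\text{and}\qquad\theta_nD_{m_n}\log m_n=O(1)\,.
\]
\item Let $n\theta_n\to\infty$. Then $\liminf_n\Pi_n\ge2\Phi(z)-1$ for every pair in $\mathcal C$ if and only if $\theta_n\log m_n\to0$.
\item If $n\theta_n\to\infty$, $\theta_n\log m_n\to0$ and $\theta_nD_{m_n}\log m_n$ is unbounded, then $\limsup_n\Pi_n=1$ for some pair in $\mathcal C$.
\item If $\theta_n\log m_n\to\infty$, then $\Pi_n\to0$ for the pair of Theorem~\ref{thm:example}.
\end{enumerate}
\end{theorem}

\begin{remark}
The conditions $\theta_n\to0$ and $n\theta_n^2\to\infty$ of \cite{LLZ} allow each of these regimes. In the setting of Remark~\ref{rem:LLZ}, the choice $\theta_n=(\log n)^{-1/2}$ gives coverage tending to zero. The choice $\theta_n=n^{-1/3}$ gives a consistent bootstrap. Its law is then not tight at the rate $\sqrt{k_n}$, so the limit $N(0,\sigma_h^2)$ in Theorem 4.1 of \cite{LLZ} fails as well.
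\end{remark}

The limits stated in \cite{LLZ} are recovered if anti-clustering holds in $L^q$ instead of $L^1$.

\begin{proposition}\label{prop:repair}
Assume {\bf (X)} for $\Psi_p$ and {\bf (T)}. Suppose that the limits $\tau_h(s)$ exist and are finite, and that
\begin{align}\label{eq:ACq}
\lim_{l\to\infty}\limsup_{m\to\infty}\E_m\Big[\Big(\sum_{l<|s|\le R}I_s\Big)^q\Big]=0\,.
\end{align}
Then the series defining $\sigma_h^2$ converges absolutely. If $\sigma_h^2>0$, then $\sqrt{k_n}(\widehat\delta(h)-\delta_{m_n}(h))\overset d\to N(0,\sigma_h^2)$, and the bootstrap is consistent whenever $\theta_n\to0$ and $n\theta_n\to\infty$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:cov}(b) and H\"older's inequality give $\lim_l\limsup_m\sum_{|s|>l}|\gamma_m(s)|=0$. Also $\gamma_m(s)\to\rho(s)\tau_h(s)$ for each $s\ge0$. Hence the series converges absolutely, and both $v_{m_n}$ and $v_{m_n}(\theta_n)$ tend to $\sigma_h^2$. Now apply Propositions~\ref{prop:clt} and \ref{prop:boot}.
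\end{proof}

\begin{remark}
Ordering the exceedances by $|s|$ shows that
\[
\Big(\sum_{l<|s|\le R}I_s\Big)^q\le q\sum_{l<|s|\le R}(2|s|)^{q-1}I_s\,.
\]
So \eqref{eq:ACq} follows from {\bf (AC)} with the extra weight $s^{2/(p-2)}$, a condition of the type introduced in \cite{CK}. No exponent $b\in[0,2/(p-2))$ will do. To see this, take the cycle model with $\nu_j=2^j$, $\ell_j=j$, $\chi_{ji}=1$ and $\varepsilon_j=j^{-b'}/2$, where $1+b<b'<q$. By \eqref{eq:geom} and \eqref{eq:pairs} below, {\bf (AC)} holds with the weight $s^b$. But for $j=\lceil\log_2m\rceil$ we have $\E_m[N^q]\ge\varepsilon_jj^q/2\to\infty$, so Theorem~\ref{thm:iff} rules out the rate $\sqrt{k_n}$.
\end{remark}

\appendix

\section{Proof of Lemma~\ref{lem:cycles}}

Since $\nu_{j+1}\ge2\nu_j$, any non-negative numbers $b_j$ satisfy
\begin{align}\label{eq:geom}
u\sum_{j:\,2\nu_j>u}\frac{b_j}{\nu_j}\le4\sup_{j:\,2\nu_j>u}b_j\,.
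\end{align}
With $b_j=\varepsilon_j$, this shows that time $0$ lies in a cycle of positive type and level above $u$ with probability $o(1/u)$. Hence $\p(Y_0>u)\sim\pi_0/u$ and $a_m\sim\pi_0m$. With $b_j=\varepsilon_j\max_i\E[\Psi(c|\zeta_{ji}|)]$, it gives the moment bound in {\bf (X)}. The law of $Y_0$ has no atom in $(0,\infty)$.

\paragraph{Mixing.} The cycle length is aperiodic. It has an exponential moment because $\sum_{j\ge1}2^{\ell_j/2}\pi_j\le\sum_{j\ge1}\nu_j^{-1/2}<\infty$. Let $u_t$ be the probability that a cycle starts at $t$, given that one starts at $0$. By Kendall's renewal theorem \cite[Theorem 15.1.1]{MT}, these two properties imply that $u_t$ converges exponentially fast to a limit $u_\infty>0$.

Let $A$ be an event determined by the cycle covering $s$ and the later cycles. For $t\le s$, let $b_t$ be the probability that $A$ occurs and the cycle covering $s$ starts at $t$, given that a cycle starts at $t$. Then $b_t\le Ce^{-c(s-t)}$ and $\p(A)=u_\infty\sum_{t\le s}b_t$. Condition on all cycles up to the one covering $0$, and let the next cycle start at time $T$. If $T\le s$, the conditional probability of $A$ is $\sum_{t=T}^su_{t-T}b_t$.

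For $T\le s/2$ this differs from $\p(A)$ by at most $Ce^{-cs}$. Also $\p(T>s/2)\le Ce^{-cs}$. So $(X_{t+h},Y_t)$ is geometrically mixing, and hence so is $(X_t,Y_t)$.

For every $T\le s$ the conditional probability is at most $\p(A)/u_\infty$. Thus, uniformly in $s$, the times $0$ and $s$ lie in different cycles with levels above $u$ with probability $O(u^{-2})$.

\paragraph{Partial regular variation.} Let $f$ be bounded and continuous, and suppose that it vanishes when $\max_t|y_t|\le y_0$. Outside an event of probability $o(1/u)$, at most one cycle meeting $\{1,\dots,d\}$ has level above $uy_0$, and that cycle has type $0$. The levels of the cycles of type $0$ are iid Pareto variables, independent of everything else. Integrating over the large level and using dominated convergence, we obtain
\[
u\,\E\big[f\big((X_t,Y_t/u)_{t\le d}\big)\big]\to\E\Big[\sum_J\int_0^\infty f\big((X_t,y\1(t\in J))_{t\le d}\big)\,y^{-2}\,dy\Big]\,.
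\]
Here $J$ runs over the cycles of type $0$ that meet $\{1,\dots,d\}$. This proves partial regular variation. It includes regular variation of $(Y_t)$ with index $1$.

\paragraph{Pairs of exceedances.} Given that time $0$ lies in a cycle of type $0$, this cycle covers $s$ with probability $2^{-s}$. Therefore, uniformly in $s\ge1$,
\begin{align}\label{eq:pairs}
\p_m(I_s=1)=\frac{m\pi_0}{a_m}2^{-s}+\sum_{j\ge1}\frac{m\pi_j\p(V_j>a_m)}{\ell_j}\sum_{i\le\ell_j-s}\E[\chi_{ji}\chi_{j,i+s}]+O(1/m)\,.
\end{align}
By \eqref{eq:cyc} and \eqref{eq:geom}, the sum of the middle term over all $s\ge1$ tends to zero. This gives {\bf (AC)} and $\rho(s)=2^{-s}$.

\paragraph{Covariances.} Reversing the signs of the marks in one cycle changes neither the law of the pair nor the values of $(Y_t)$. So $\E[W_t]=0$, and products of terms from different cycles have mean zero. Cycles of type $0$ contribute $\1(s=0)m\pi_0/a_m$ to $\gamma_m(s)$. This proves \eqref{eq:vcyc}. By \eqref{eq:psi} and \eqref{eq:cyc},
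\[
\varepsilon_j\max_i\E[\zeta_{ji}^2]\le\varepsilon_j^{1/q}\max_i\big(\varepsilon_j\E[|\zeta_{ji}|^p]\big)^{2/p}\to0\,.
\]
Hence \eqref{eq:geom} gives $\gamma_m(s)\to\1(s=0)$ for each fixed $s$. Dividing by $\rho(s)>0$ gives $\tau_h(s)=\1(s=0)$.\qed

\section{Proofs of Theorem~\ref{thm:minimax} and Theorem~\ref{thm:iff}}

The idea is to give each cluster one random sign with a small bias, and to give the largest marks to the largest clusters. Let $c_Y$ be the exponent in the mixing bound of $(Y_t)$. Take $r$ and $N'$ from Lemma~\ref{lem:cov} with $c_0=c_Y$. Throughout, $m$ is large.

\subsection{A family of pairs with the given $(Y_t)$}

By Lemma~\ref{lem:cov}(c) and Jensen's inequality, there is a function $f\ge0$ with $f(0)=0$ and
\[
\E_m[\Psi(f(N'))]\le1\,,\qquad\E_m[N'f(N')^2]\ge\kappa(m)-o(1)\,.
\]
We may assume that $f\le M=(\log m)^{2/(p-2)}$. Indeed, replacing larger values by zero lowers the second expectation by at most $2(2r+1)M^{2-p}=o(1)$.

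An {\em island} is a non-empty set $J$ of exceedance times, of diameter at most $r$, whose distance from every other exceedance time is greater than $r$. Distinct islands are disjoint. Let $J(t)$ be the island containing $t$, or the empty set if there is none. It is determined by $(I_s)_{|s-t|\le2r}$, and $|J(0)|\in\{0,N'\}$. Put
\[
G_t=\1\big(Y_s\le a_{m^22^{|s-t|}}\text{ for all }s\in\mathbb Z\big)\,,\qquad x_t=f(|J(t)|)\,G_t\,.
\]
The factor $G_t$ will provide partial regular variation. Note that $\p(G_t=0)\le3m^{-2}$.

Let $(z_t)$ be a bounded shift-equivariant function of $(Y_t)$ that vanishes outside the islands. Write $z(J)=\sum_{t\in J}z_t$ and
\[
\|z\|^2=\E\big[z_0\,z(J(0))\big]=\E\big[z(J(0))^2\,\1(0=\min J(0))\big]\,.
\]
The second equality follows from stationarity. It shows that $\|\cdot\|$ is a seminorm. Let $\mathcal J_n$ be the set of islands that meet $[1-2h,n-h]$. Since $z(J)^2=\sum_{t\in J}z_t\,z(J(t))$, we have for $z\ge0$
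\begin{align}\label{eq:info}
\E\Big[\sum_{J\in\mathcal J_n}z(J)^2\Big]\le(n+h+2r)\|z\|^2\,.
\end{align}

If $I_0=1$ and no two exceedance times in $[-2r,2r]$ are more than $r$ apart, then $0$ lies in an island. By Lemma~\ref{lem:cov}(c), with $\p_m$-probability $1-O(r^2/m)$, time $0$ therefore lies in an island on which all $G_t$ equal $1$. On this event $x_0\,x(J(0))=N'f(N')^2$. Since $N'f(N')^2\le(2r+1)M^2$, we conclude that
\begin{align}\label{eq:Gamma}
m\,\E[\Psi(x_0)]\le1\,,\qquad\Gamma:=m\|x\|^2\ge\kappa(m)-o(1)\,.
\end{align}

Now let $z_t=\lambda x_t\1(Y_t\in A)$, where $\lambda\in(0,1]$ and $A$ is an interval. Let $\eta$ satisfy $|\eta|(r+1)M\le1/2$. Take iid uniform variables $U_t$ on $(0,1)$, independent of $(Y_t)$. Give the island $J$ the sign $\varsigma_J=1$ if $U_{\min J}\le(1+\eta z(J))/2$, and $\varsigma_J=-1$ otherwise. Given $(Y_t)$, the signs are independent with means $\eta z(J)$. Define
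\begin{align}\label{eq:marks}
X_{t+h}=\varsigma_{J(t)}z_t\,,
\end{align}
with $X_{t+h}=0$ if $J(t)$ is empty. The pair is strictly stationary and has three properties.
\begin{enumerate}[(i)]
\item $\E[X_h]=\eta\|z\|^2$.
\item For fixed $s$ and $t$, we have $X_t=0$ whenever $Y_s$ exceeds a certain constant.
\item For every $d\ge0$, the variable $X_h$ agrees with a function of $(Y_s,U_s)_{|s|\le d}$ outside an event of probability at most $2m^{-1/2}e^{-c_1d}$, where $c_1=\min(c_Y/12,1/3)$.
\end{enumerate}
The first two are immediate. For (iii) with $d<2r$, use the zero function. The error probability is at most $1/m$, and $e^{c_1d}\le2\sqrt m$. For $d\ge2r$, note that $X_h$ is a function of $(Y_s,U_s)_{|s|\le2r}$ and $(G_t)_{|t|\le r}$. Dropping the constraints with $|s|>d$ from these $G_t$ changes one of them with probability at most $(4r+2)m^{-2}2^{-d/2}$. This proves (iii).

\begin{lemma}\label{lem:adm}
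Let $(X_t)$ be a shift-equivariant function of $(Y_t,U_t)$, where $(U_t)$ is an iid sequence of random elements independent of $(Y_t)$. Suppose that $\p(X_t\ne0\mid Y_s>u)\to0$ as $u\to\infty$, for all $s$ and $t$. Suppose also that for every $d$, the variable $X_h$ agrees with a function of $(Y_s,U_s)_{|s|\le d}$ outside an event of probability at most $C_1e^{-c_1d}$. Then $(X_t,Y_t)$ is partially regularly varying and geometrically mixing. Its mixing constants depend only on $h$, $C_1$, $c_1$ and those of $(Y_t)$.
\end{lemma}

\begin{proof}
In the definition of partial regular variation, replacing all $X_t$ by $0$ changes the expectation by $o(\p(Y_0>u))$. So the first claim follows from the regular variation of $(Y_t)$.

At positive lags, $(Y_t,U_t)$ has the same mixing coefficients $\alpha_Y$ as $(Y_t)$. Replace $X_{t+h}$ by its approximation with $d=s-t$ for $t\le0$, and with $d=t-2s$ for $t\ge3s$. The probability that any of these variables changes is at most $Ce^{-c_1s}$. The two groups now depend on the times $\le s$ and $\ge2s$, respectively. Hence the mixing coefficient of $(X_{t+h},Y_t)$ at lag $3s$ is at most $\alpha_Y(s)+Ce^{-c_1s}$.
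\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

Write $m=m_n$ and $k=k_n$. The empirical TMES is unbiased. By Lemma~\ref{lem:cov}(b), uniformly over the class,
\[
k\,\var(\widehat\delta(h))\le\sum_s|\gamma_m(s)|\le\kappa(m)+o(1)\,.
\]
Since $\kappa(m)\ge1$, this is the required upper bound.

For the lower bound use \eqref{eq:marks} with $z=x$ and $|\eta|\le\eta_0=k^{-1/4}$. By {\bf (T)}, $\eta_0(r+1)M\to0$. The marks are bounded. By \eqref{eq:Gamma}, (ii), (iii) and Lemma~\ref{lem:adm} with $C_1=2$, these pairs lie in $\mathcal P_n(C_*,c_*)$ for large $n$, with $C_*$ and $c_*$ as in the theorem. Since $X_h=0$ unless $I_0=1$, property (i) gives $\delta_m(h)=\eta\Gamma$.

The sample is a function of $(Y_t)_{t\in\mathbb Z}$ and $(\varsigma_J)_{J\in\mathcal J_n}$. The likelihood of these data with respect to $\eta=0$ is $\prod_{J\in\mathcal J_n}(1+\eta\varsigma_Jx(J))$, a positive polynomial in $\eta$. By \eqref{eq:info}, their Fisher information satisfies, uniformly in $|\eta|\le\eta_0$,
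\[
\mathcal I(\eta)=\E\Big[\sum_{J\in\mathcal J_n}\frac{x(J)^2}{1-\eta^2x(J)^2}\Big]\le(1+o(1))k\Gamma\,.
\]
The van Trees inequality \cite{GL} bounds the Bayes quadratic risk for $\eta$ from below by the reciprocal of the sum of the mean Fisher information and the information of the prior. The prior density $\eta_0^{-1}\cos^2(\pi\eta/(2\eta_0))$ on $[-\eta_0,\eta_0]$ has information $\pi^2/\eta_0^2$. Hence every estimator satisfies
\[
\sup_{|\eta|\le\eta_0}\E\big[(T_n-\eta\Gamma)^2\big]\ge\frac{\Gamma^2}{(1+o(1))k\Gamma+\pi^2\sqrt k}\ge(1-o(1))\frac{\kappa(m)}k\,.
\]
The last step uses \eqref{eq:Gamma} and $\kappa(m)\ge1$.\qed

\subsection{Proof of Theorem~\ref{thm:iff}}

Statement 1 implies statement 2 by Lemma~\ref{lem:cov}(b) and Chebyshev's inequality. Statement 2 clearly implies statement 3. Suppose that statement 1 fails, and let $(T_n)$ be any sequence of estimators. We construct one admissible pair for which tightness fails.

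\paragraph{Step 1: restriction to one layer.} The moment bound in {\bf (X)} must hold at all thresholds. We therefore first confine the marks to a narrow range of values of $Y_t$. Let $m$ be a large integer, and put
\[
x^{[i]}_t=x_t\1(a_{2^im}<Y_t\le a_{2^{i+1}m})\,,\qquad i\ge0\,.
\]
Then $x=\sum_ix^{[i]}$, and the sum is finite because of the factor $G_t$. By the triangle inequality, some $i$ satisfies $\|x^{[i]}\|\ge c_2\,2^{-i/(2q)}\|x\|$, where $c_2=1-2^{-1/(2q)}$. Put $\mu=2^im$ and $z=2^{-i/p}x^{[i]}$. By \eqref{eq:psi}, \eqref{eq:Gamma} and the identity $2/p+1/q=1$,
\begin{align}\label{eq:layer}
z_t=0\ \text{ unless }\ a_\mu<Y_t\le a_{2\mu}\,,\qquad\mu\,\E[\Psi(z_0)]\le1\,,\qquad\mu\|z\|^2\ge c_2^2\,\Gamma\,.
\end{align}
Since $\kappa$ is unbounded on the integers, we can apply this at large integers $m^{(1)}<m^{(2)}<\cdots$ and obtain $\mu_j$ and $z^{(j)}$ with
\[
\Gamma_j:=\mu_j\|z^{(j)}\|^2\ge16^j\,,\qquad m^{(j+1)}\ge2\mu_j\,.
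\]
At stage $j$, the islands, the seminorm, $r$ and $M$ are those of the level $m^{(j)}$. Every positive integer is a value of $m_n$, so we can choose $n_j$ with $m_{n_j}=\mu_j$. Put $\eta_j=(16k_{n_j}\Gamma_j)^{-1/2}$. If $m^{(1)}$ is large enough, then $\eta_j(r+1)M\le1/2$ and $h+2r\le n_j$ at every stage.

\paragraph{Step 2: the pairs.} Let $\omega\in\{-1,1\}^{\mathbb N}$. Define $X^{(j)}$ by \eqref{eq:marks} with $z=z^{(j)}$ and $\eta=\omega_j\eta_j$, using independent uniform variables for different $j$. Let $B^{(j)}_t$ be Bernoulli variables with mean $2^{-j}$, independent of each other and of everything else. Put
\[
X_{t+h}=\sum_{j\ge1}B^{(j)}_tX^{(j)}_{t+h}\,.
\]
The layers in \eqref{eq:layer} are disjoint, so at most one term is non-zero. If $\p(Y_0>u)=1/m$, then
\[
\E[\Psi(|X_h|)\mid Y_0>u]\le m\sum_{j:\,2\mu_j\ge m}\mu_j^{-1}\le4\,.
\]
By (ii), $\limsup_{u\to\infty}\p(X_t\ne0\mid Y_s>u)\le\sum_{j>j_0}2^{-j}$ for every $j_0$, so this limit is zero. The error probabilities in (iii) sum over $j$ to at most $Ce^{-c_1d}$. By Lemma~\ref{lem:adm}, the pair is admissible for every $\omega$. Denote its law by $\p^\omega$.

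\paragraph{Step 3: the coordinate $\omega_j$ cannot be recovered at time $n_j$.} By (i) and \eqref{eq:layer}, reversing $\omega_j$ changes $\delta_{\mu_j}(h)$ by $2\Delta_j$, where
\[
\Delta_j=2^{-j}\eta_j\Gamma_j\,,\qquad\sqrt{k_{n_j}}\,\Delta_j\ge2^j/4\,.
\]
The sample of size $n_j$ depends on $\omega_j$ only through the signs of the stage-$j$ islands in $\mathcal J_{n_j}$. For $0\le a\le1/2$, the Kullback--Leibler divergence between signs with means $a$ and $-a$ is $a\log\frac{1+a}{1-a}\le4a^2$. By \eqref{eq:info}, the divergence between the two laws of the sample is at most $8\eta_j^2k_{n_j}\Gamma_j=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

It follows that the two values of
\[
P_j(\omega)=\p^\omega\big(|T_{n_j}-\delta_{\mu_j}(h)|\ge\Delta_j\big)
\]
obtained by reversing $\omega_j$ add up to at least $1/2$. So $P_j$ has mean at least $1/4$ when the coordinates of $\omega$ are independent fair signs. By the reverse Fatou lemma, $\limsup_jP_j(\omega)\ge1/4$ for some $\omega$. For this pair, $\sqrt{k_n}(T_n-\delta_{m_n}(h))$ is not tight.\qed

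\section{Proofs of Proposition~\ref{prop:clt} and Proposition~\ref{prop:boot}}

We drop the index $n$ from $m$, $k$ and $\theta$, and rescale so that $\E_m[\Psi(|X_h|)]\le1$. The symbol $\Lambda$ denotes a bound of the form $C(\log n)^b$, which may change from line to line. By {\bf (T)}, $\Lambda=o(k^c)$ for every $c>0$. Lemma~\ref{lem:cov} gives
\begin{align}\label{eq:sums}
\sum_s(1+|s|)|\gamma_m(s)|\le\Lambda\,.
\end{align}
In particular, $k\,\var(\widehat\delta(h))=v_m+O(\Lambda/n)$.

Put $Z_t=W_t-\E[W_t]$, $\overline Z=n^{-1}\sum_{t=1}^nZ_t$ and $S_B=\sum_{t\in B}Z_t$. As in \cite{Cal}, we condition on the bootstrap block lengths $L_i$, with the last block truncated so that $\sum_iL_i=n$. These lengths arise by cutting each of the $n-1$ gaps in $\{1,\dots,n\}$ independently with probability $\theta$. Hence
\begin{align}\label{eq:lengths}
\E\Big[\sum_iL_i^2\Big]=\sum_{t,t'\le n}(1-\theta)^{|t-t'|}\le\frac{2n}\theta\,,\qquad\E\Big[\sum_iL_i^{3/2}\Big]\le n\sqrt{2/\theta}\,.
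\end{align}
The second bound follows from the first by the Cauchy--Schwarz inequality. We have
\begin{align}\label{eq:bootsum}
k\big(\widehat\delta^\star(h)-\widehat\delta(h)\big)=\sum_i\big(S_{B_i}-L_i\overline Z\big)\,,
\end{align}
where $B_i$ is a uniformly chosen arc of length $L_i$. Given the data and the lengths, the summands are independent and centered. Their total variance is
\[
\mathcal V=\sum_i\big(Q(L_i)-L_i^2\overline Z^2\big)\,,\qquad Q(l)=\frac1n\sum_{|B|=l}S_B^2\,,
\]
where the last sum runs over the $n$ arcs of length $l$, indexed by their starting points.

\paragraph{Step 1: truncation.} Let $M=(\log m)^{2/(p-2)}$. Lemma~\ref{lem:cov} applies to both $X_t\1(|X_t|\le M)$ and $X_t\1(|X_t|>M)$. The scaled covariances $\gamma''_m$ of the second part are bounded by $2M^{2-p}$. So
\[
\sum_s|\gamma''_m(s)|\le2(2r+1)M^{2-p}+o(1)\to0\,.
\]
For this part, $\E[S_B^2]\le o(1)|B|/m$ uniformly in $B$. Its contributions to $\sum_tZ_t$ and to \eqref{eq:bootsum} therefore have second moment $o(k)$. Since $(1-\theta)^{|s|}$ is positive semi-definite, $\sqrt{v_m(\theta)}$ is a seminorm of the sequence $(W_t)$. Removing the second part thus changes it by $o(1)$, uniformly in $\theta\in[0,1)$. We may therefore assume that $|W_t|\le M$, and \eqref{eq:sums} still holds.

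\paragraph{Step 2: cumulants.} We use the classical largest-gap bound; see \cite{SS}. Let $t_1\le\dots\le t_j$ have largest gap $g$. The joint cumulant of $W_{t_1},\dots,W_{t_j}$ is a fixed linear combination of products of mixed moments. Each product is at most $M^j/m$ in modulus. Suppose that $g>h$, and replace the variables after the gap by an independent copy. The cumulant then vanishes, while a mixed moment of $i$ variables changes by at most $4M^i\alpha(g-h)$. Thus, for every $g$,
\[
|\cum(W_{t_1},\dots,W_{t_j})|\le C_jM^j\min(m^{-1},e^{-c_0g})\,.
\]
With one index fixed, at most $C_j(g+1)^{j-1}$ tuples have largest gap $g$. Hence, for each $j\ge2$,
\begin{align}\label{eq:cum}
\sum_{t_2,\dots,t_j\in\mathbb Z}|\cum(W_0,W_{t_2},\dots,W_{t_j})|\le\Lambda/m\,.
\end{align}
The $j$-th cumulant of $k^{-1/2}\sum_{t=1}^nZ_t$ is therefore at most $\Lambda k^{1-j/2}$ in modulus. This tends to zero for $j\ge3$. The method of moments proves Proposition~\ref{prop:clt}.

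\paragraph{Step 3: the bootstrap variance.} Write $v=v_m$ and $v^\star=v_m(\theta)$. By \eqref{eq:sums}, $v\le v^\star+\theta\Lambda$. Since $n\theta\to\infty$ and $\liminf v^\star>0$,
\begin{align}\label{eq:small}
\frac v{\sqrt{n\theta}}\le\frac{v^\star}{\sqrt{n\theta}}+\frac\Lambda{\sqrt n}=o(v^\star)\,.
\end{align}
An arc $B$ of length $l$ is a union of at most two intervals of integers. So \eqref{eq:sums} gives
\begin{align}\label{eq:arc}
\sum_{t\in B,\ t'\in\mathbb Z\setminus B}|\gamma_m(t-t')|\le\Lambda\,,\qquad\big|m\E[S_B^2]-lv\big|\le\Lambda\,.
\end{align}
We show that $\mathcal V/(kv^\star)\overset\p\to1$. First, by \eqref{eq:lengths}, \eqref{eq:small} and \eqref{eq:arc},
\[
\E\Big[\sum_iL_i^2\overline Z^2\Big]\le\frac{2k(v+\Lambda/n)}{n\theta}=o(kv^\star)\,.
\]

Next let $\overline Q(l)=\E[Q(l)]$ and $g(l)=m\E[S_{\{1,\dots,l\}}^2]$. Fewer than $l$ arcs of length $l$ wrap around the circle, so $|m\overline Q(l)-g(l)|\le\Lambda l/n$ by \eqref{eq:arc}. The variable
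\[
\sum_ig(L_i)=\sum_{t,t'\le n}\gamma_m(t-t')\1(\text{no cut between $t$ and $t'$})
\]
has mean $nv^\star+O(\Lambda)$. Changing one cut changes it by at most $\Lambda$. By the Efron--Stein inequality its variance is at most $n\Lambda$. Hence $\sum_i\overline Q(L_i)=kv^\star+o_\p(k)$.

It remains to compare $Q$ with $\overline Q$. We have
\[
n^2\var(Q(l))=\sum_{B,B'}\big\{2\cov(S_B,S_{B'})^2+\cum(S_B,S_B,S_{B'},S_{B'})\big\}\,.
\]
Fix $B$. At most $2l$ arcs $B'$ meet $B$, and for these $|\cov(S_B,S_{B'})|\le(lv+\Lambda)/m$. For the other arcs, \eqref{eq:arc} bounds each absolute covariance by $\Lambda/m$. It also bounds their sum by $l\Lambda/m$, because each time lies in $l$ arcs. For the same reason, \eqref{eq:cum} bounds the sum of the cumulants over $B$ and $B'$ by $l^2k\Lambda$. Therefore
\[
n^2\var(Q(l))\le8nl^3v^2/m^2+l^2k\Lambda\,.
\]
Taking square roots, and using \eqref{eq:lengths} and \eqref{eq:small}, we obtain
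\[
\E\Big[\sum_i|Q(L_i)-\overline Q(L_i)|\Big]\le\frac{4kv}{\sqrt{n\theta}}+\Lambda\sqrt k=o(kv^\star)\,.
\]
This proves that $\mathcal V/(kv^\star)\overset\p\to1$.

\paragraph{Step 4: Lyapunov's condition.} By \eqref{eq:cum} and \eqref{eq:arc}, an arc of length $l$ satisfies
\[
\E[S_B^4]=3(\E[S_B^2])^2+\cum(S_B,S_B,S_B,S_B)\le6l^2v^2/m^2+l\Lambda/m\,.
\]
Let $\mathcal M$ be the sum of the conditional fourth moments of the summands in \eqref{eq:bootsum}. Centering increases a fourth moment by a factor of at most $16$. So \eqref{eq:lengths} and \eqref{eq:small} give
\[
\E[\mathcal M]\le\frac{Ck^2v^2}{n\theta}+k\Lambda=o\big((kv^\star)^2\big)\,.
\]
Condition on the data and the lengths. By the Berry--Esseen theorem for independent summands and the Cauchy--Schwarz inequality, the sum \eqref{eq:bootsum} divided by $\sqrt{\mathcal V}$ is within Kolmogorov distance $C\sqrt{\mathcal M}/\mathcal V$ of $N(0,1)$. This bound tends to zero in probability. By Step 3 we may replace $\mathcal V$ by $kv^\star$. Averaging over the lengths proves Proposition~\ref{prop:boot}.\qed

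\section{Proof of Theorem~\ref{thm:boot}}

We again drop the index $n$ where no confusion can arise. For a given pair, we take $r=O(\log m)$ from Lemma~\ref{lem:cov}.

\paragraph{Sufficiency in part 1.} For a pair in $\mathcal C$, Lemma~\ref{lem:cov} and Proposition~\ref{prop:order} give
\[
|v_m(\theta)-v_m|\le\theta\sum_s|s|\,|\gamma_m(s)|\le C\theta r\kappa(m)+o(1)=o(\theta D_m\log m)+o(1)\to0\,.
\]
Since $\liminf v_m>0$, the ratio $v_m(\theta)/v_m$ tends to $1$.

\paragraph{Sufficiency in part 2.} Let $\epsilon=\sum_{|s|>r}|\gamma_m(s)|$, which tends to zero. A spectral density is non-negative, so
\[
\sum_{|s|\le r}\gamma_m(s)e^{\imath sx}+\epsilon\ \ge\ \sum_{s\in\mathbb Z}\gamma_m(s)e^{\imath sx}\ \ge\ 0\,,\qquad x\in\mathbb R\,.
\]
By the Fej\'er--Riesz theorem \cite[Section 1.12]{GS}, the left-hand side equals $|P(e^{\imath x})|^2$ for a polynomial $P$ of degree at most $r$ with no zero in the open unit disc. In particular $|P(1)|^2\ge v_m$.

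Put $\lambda=1-\theta$. Integrate against the Poisson kernel at $\lambda$, whose Fourier coefficients are $\lambda^{|s|}$. Since $P(\lambda)$ is the Poisson integral of $P$, Jensen's inequality gives
\[
|P(\lambda)|^2\le\sum_{|s|\le r}\lambda^{|s|}\gamma_m(s)+\epsilon\le v_m(\theta)+2\epsilon\,.
\]
We compare $P(\lambda)$ with $P(1)$ factor by factor, as in \cite{Riv}. Every zero $w$ of $P$ satisfies
\[
|w-\lambda|^2-\lambda|w-1|^2=(1-\lambda)(|w|^2-\lambda)\ge0\,.
\]
Hence $|P(\lambda)|^2\ge\lambda^r|P(1)|^2$, and so
\[
v_m(\theta)\ge(1-\theta)^rv_m-2\epsilon\,.
\]
If $\theta\log m\to0$, then $\liminf v_m(\theta)/v_m\ge1$. The claim follows from \eqref{eq:coverage}.

\paragraph{Necessity of $n\theta_n\to\infty$.} With probability $(1-\theta)^{n-1}$ the bootstrap sample is a single rotation of the data, and then $\widehat\delta^\star(h)=\widehat\delta(h)$. If $n\theta$ is bounded along a subsequence, the bootstrap law therefore has an atom whose mass does not vanish. By Proposition~\ref{prop:clt}, the bootstrap is then inconsistent for every pair in $\mathcal C$. This class is non-empty by Lemma~\ref{lem:cycles}.

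\paragraph{Two examples.} Let $n\theta_n\to\infty$. Take a subsequence $(n_j)$, with $n_1$ large, such that $\nu_j=m_{n_j}$ satisfies $\nu_{j+1}\ge\nu_j^2$. In the cycle model let the marks of type $0$ be fair signs. For $j\ge1$ put
\[
\ell_j=2\lfloor\tfrac12\log\nu_j\rfloor\,,\qquad\varepsilon_j=c_j/\ell_j\,,\qquad\chi_{ji}=1\,,\qquad\zeta_{ji}=\varsigma\sqrt{D_{\nu_j}}\,\psi_{ji}\,.
\]
Here $\varsigma$ is one fair sign for the whole cycle. The deterministic signs $\psi_{ji}$ and the numbers $c_j\in(0,1]$, with $c_j\to0$, are chosen below. Since $\Psi(|\zeta_{ji}|)=\log\nu_j$, condition \eqref{eq:cyc} holds. The pair lies in $\mathcal C$, and \eqref{eq:coverage} applies to it.

Consider \eqref{eq:vcyc} at $m=\nu_j$, for large $j$. The types $1\le i<j$ have levels below $a_m$. The types $i>j$ contribute at most $\sum_{i>j}\nu_i^{-1/2}\log\nu_i\to0$. Hence, uniformly in $\theta$,
\begin{align}\label{eq:two}
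v_{\nu_j}(\theta)=1+o(1)+c_jD_{\nu_j}\phi_j(\theta)\,,\qquad\phi_j(\theta)=\frac1{\ell_j^2}\sum_{i,i'\le\ell_j}\psi_{ji}\psi_{ji'}(1-\theta)^{|i-i'|}\,.
\end{align}

Suppose first that $\theta_n\log m_n$ does not tend to zero. Choose the subsequence so that $\theta_{n_j}\ell_j\ge c>0$. Take $\psi_{ji}=1$ and $c_j=D_{\nu_j}^{-1/2}$. Then $\phi_j(0)=1$. At least a quarter of the pairs $(i,i')$ have $|i-i'|\ge\ell_j/2$, so
\[
\phi_j(\theta_{n_j})\le1-(1-e^{-c/2})/4\,.
\]
Since $c_jD_{\nu_j}\to\infty$, we get $\limsup_jv_{\nu_j}(\theta_{n_j})/v_{\nu_j}<1$. The bootstrap is inconsistent, and by \eqref{eq:coverage} its interval undercovers. This completes part 2.

Suppose next that $\theta_n\log m_n\to0$ and that $\theta_nD_{m_n}\log m_n$ is unbounded. Choose the subsequence so that $A_j=\theta_{n_j}\ell_jD_{\nu_j}$ is at least $1$ and tends to infinity, and take $c_j=A_j^{-1/2}$. Let $\psi_{ji}=1$ on the first half of the cycle and $\psi_{ji}=-1$ on the second half. Then $\phi_j(0)=0$. With $a=\ell_j/2$,
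\[
\sum_{i,i'}\psi_{ji}\psi_{ji'}|i-i'|=\tfrac23(a^3-a)-2a^3\le-\ell_j^3/6\,.
\]
Since $(1-\theta)^s=1-\theta s+O(\theta^2s^2)$ and $\theta_{n_j}\ell_j\to0$, we obtain $\phi_j(\theta_{n_j})\ge\theta_{n_j}\ell_j/7$ for large $j$. By \eqref{eq:two}, $v_{\nu_j}\to1$, while $v_{\nu_j}(\theta_{n_j})\ge\sqrt{A_j}/7\to\infty$. So the bootstrap is inconsistent and $\Pi_{n_j}\to1$. This proves part 3. The two examples together complete part 1.

\paragraph{Part 4.} The hypothesis implies $n\theta_n\to\infty$. For the pair of Theorem~\ref{thm:example}, only the types $j\ge\log_2m-C$ contribute to \eqref{eq:vcyc}. By \eqref{eq:offdiag}, the off-diagonal expectations within one type are equal and positive. Their weights $(1-\theta)^{|i-i'|}$ add up to at most $2j/\theta$, against $j(j-1)$ when $\theta=0$. Hence
\[
\frac{v_m(\theta)}{v_m}\le\frac{\gamma_m(0)}{v_m}+\frac C{\theta\log m}\to0\,,
\]
and \eqref{eq:coverage} gives $\Pi_n\to0$.\qed

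\end{document}
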